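# Information From Few Trials In The Non-Stationary Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct method of Strong et al. (1998) measures the information in a spike train from repeated trials, without reference to the stimulus. Vu, Yu and Kass (2009) found its limit for non-stationary stimuli as the number of trials grows. But experiments have few trials, and the number the method needs is exponential in the word length. We show that the number actually required is set by the entropy of the stimulus. With $m$ trials, $k$ possible words, a long recording, and stimulus entropy at most $B$ per word, the minimax error is $(\frac12+o(1))\min\{B/m,\log k\}$ whenever $k\to\infty$ and $m=k^{o(1)}$. For information rates and binary bins it is exactly $\frac12\min\{h/m,\log2\}$, where $h$ is the entropy rate of the stimulus. We give finite-sample confidence bounds and the optimal rate for the divergence plot. We also show that ignoring the stimulus costs no extra data. With $K$ stimulus states and polylogarithmically many trials, consistency is possible exactly when the total number of words is of larger order than $Kk/\log(Kk)$, which is also the threshold when the stimulus is observed.

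## 1 Introduction

The direct method [15] is attractive because it needs no model of the stimulus. The same stimulus is played several times, and the variability of the response across trials is subtracted from its total variability. Vu, Yu and Kass [20] showed that the method keeps a meaning without stationarity: as the number of trials tends to infinity, it converges to the time-average of the divergence between the current response distribution and its mean.

Their examples, however, have ten trials and two hundred words per trial. They leave open what happens as the recording or the words get longer, and they point out that uncertainty is hard to assess. Better entropy estimators [11, 12, 19, 22] reduce the bias at each time, but they still need a number of trials that is exponential in the word length. It is natural to ask whether this is the price of ignoring the stimulus.

In this paper we show that it is not, and we find the true price. Without any stationarity assumption:

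1. $m$ trials determine the information to within an interval of length (stimulus entropy)$/m$, however large the response alphabet, and for long words no method can shorten this interval;
2. with polylogarithmically many trials, the total amount of data needed is the same as if the stimulus were observed.

For example, ten long trials of a binary noise stimulus at 100 frames per second determine the information rate to within $\pm5$ bits per second. This holds at any time resolution and for any number of neurons.

The closest earlier results concern grouped samples from a mixture. Identifying a mixture of $K$ distributions takes $2K-1$ samples per group [18], whereas we find that its information is approximately determined by about $\log K$. Estimation of the average entropy from a few replicates is studied in [1, 5, 6], with methods suited to small response alphabets. For a binary response, Hernández [5] finds a worst-case error of about $0.22/m^2$. When the stimulus is observed, the sample size $Kk/\log(Kk)$ comes from [7, 17, 22]. We credit the tools we borrow where they are used.

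We first review the direct method. We then state the limit on what $m$ trials can determine, and turn in order to finite recordings, the total amount of data, and the divergence plot. The proofs are in the appendix.

## 2 Review of the direct method

Let $R_t^j$ be the word recorded at time $t=1,\dots,n$ in trial $j=1,\dots,m$. There are $k\ge3$ possible words; for $L$ binary bins, $k=2^L$. We call the array of $N=mn$ words the *raster*, and $\mathbf R_t=(R_t^1,\dots,R_t^m)$ its *column* at time $t$. Logarithms are natural.

The stimulus is held fixed. Throughout we make the repeated trial assumption of [20], namely that the $m$ trials are independent and identically distributed. Let $P_t$ be the distribution of $R^1_t$ and let $\bar P=n^{-1}\sum_tP_t$. Write $\hat H$ for the entropy of the empirical distribution $\hat P$ of all $N$ words, and $\hat H_t$ for the empirical entropy of the words at time $t$. The direct estimate is $\hat I=\hat H-n^{-1}\sum_t\hat H_t$. By [20], as $m\to\infty$ it converges to

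$$I=H(\bar P)-\frac1n\sum_{t=1}^nH(P_t)=\frac1n\sum_{t=1}^nD_t,\qquad D_t:=D(P_t\|\bar P).$$

This is the quantity we wish to estimate. Unless we say otherwise, an estimator is a function of the raster alone.

**Stimulus states.** Let $s_1,\dots,s_n$ be labels such that $P_t$ depends on $t$ only through $s_t$. We call them *states*. For a time-invariant neuron with finite memory, $s_t$ can be the segment of stimulus that affects the word. One may always use the coarsest choice, $s_t=P_t$. The order in which the states occur is arbitrary.

Let $w_t$ be the fraction of times that share the state $s_t$. The *stimulus entropy* is

$$H_S=\frac1n\sum_{t=1}^n\log\frac1{w_t}.$$

It is at most $\log K$ if there are $K$ states. If $T$ is a uniformly random time, $S=s_T$ and $R=R_T^1$, then $H_S=H(S)$ and $I=I(S;R)$.

**Dependence within a trial.** We use two measures,

$$\beta=\frac1{n^2}\sum_{t\ne u}\mathrm{TV}\big(\mathrm{law}(R_t^1,R_u^1),\,P_t\otimes P_u\big),\qquad \kappa=\frac1n\Big[\sum_tH(P_t)-H(R_1^1,\dots,R_n^1)\Big].$$

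Both vanish when the words are independent. The condition $\beta\to0$ allows long-range dependence that decays arbitrarily slowly. If the binary bins form a possibly inhomogeneous Markov chain of order $d$ and the words are adjacent and non-overlapping, then $\kappa\le d\log2$ for every word length.

## 3 Results

The direct method treats each column separately, so it cannot exploit the fact that stimulus states recur. The distribution of whole columns does exploit it. Let $\hat\Pi$ be the empirical distribution of $\mathbf R_1,\dots,\mathbf R_n$, with mean $\Pi=n^{-1}\sum_tP_t^{\otimes m}$. Define

$$\hat I_m=\hat H-\frac1mH(\hat\Pi),\qquad I_m=H(\bar P)-\frac1mH(\Pi).$$

Thus $mI_m$ is the total correlation [21] among the trials at a random time.

For any labeling $z=(z_1,\dots,z_n)$ of the times, write $|z|$ for the number of labels used, $H(z)=H(z_T)$, and $I(z)=I(z_T;R)$. Since $H(\Pi)=I(S;\mathbf R_T)+mH(R\mid S)$ and $H(\Pi)\le H(z)+mH(R\mid z_T)$, we have the following.

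**Proposition 1.** *The gap $I-I_m$ equals $I(S;\mathbf R_T)/m$, and so*

$$0\le I-I_m\le\min\{H_S/m,\ \log k\}.$$

*Moreover, $I_m\ge I(z)-H(z)/m$ for every labeling $z$.*

This is a familiar use of the chain rule; see [2, 10, 13] for related inequalities, and [23] for a related use of dependence among repeated responses. The main question is whether the gap can be reduced, for instance by extrapolating in $1/m$ as is customary for the direct method.

### 3.1 What can $m$ trials determine?

Fix a sequence $\beta_n\ge0$ tending to zero. Let $\mathcal C_n$ be the class of experiments with $H_S\le B$ and $\beta\le\beta_n$, and let

$$\mathcal R_n=\inf_{\hat\theta}\sup_{\mathcal C_n}E|\hat\theta-I|.$$

**Theorem 1.** *Let $m\ge1$, $k\ge3$ and $B\ge1$. Put*

$$\Delta=\min\Big\{\frac Bm,\ \log k\Big\},\qquad \delta=\frac{10\log(3m\log k)}{\log k}.$$

*Then*

$$(1-\delta)\frac\Delta2\le\liminf_{n\to\infty}\mathcal R_n\le\limsup_{n\to\infty}\mathcal R_n\le\frac\Delta2 .$$

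*The upper bound is achieved by $\hat I_m+\Delta/2$.*

The term $\delta$ tends to zero whenever $k\to\infty$ and $m=k^{o(1)}$. In particular, for words of length $L$ and $B$ proportional to $L$, the error per word can be made to vanish if and only if $m/L\to\infty$.

The lower bound comes from two populations of states whose rasters have *exactly* the same distribution. In the second, the response is almost always pure noise. In the first, the stimulus secretly restricts the response to a short list of words, and this accounts for an extra $(1-\delta)\Delta$ of information. The lists are chosen so that $m$ trials cannot reveal them.

The same construction shows how much is lost by treating columns separately. Consider any estimate $\hat H-n^{-1}\sum_tg(\mathbf R_t)$, where $g$ is an arbitrary entropy estimator. There is a *constant* stimulus for which its limiting bias has magnitude at least $\frac12(1-\delta)\log k$. This is an instance of the known bias of entropy estimators [12, 22], and we verify it after the proof of Theorem 1. For the same stimulus, $\hat I_m$ is consistent.

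Theorem 1 also settles the question for rates. Suppose the bins are binary, a word starts at every bin, and the stimulus is an arbitrary sequence $(x_t)$ from a finite alphabet. Call the system *regular* if there is a $d$ such that, for each $L$:

- $P_t$ is a function of $x_{t-d},\dots,x_{t+L-1}$ that does not depend on $t$;
- $\beta\to0$ as $n\to\infty$.

Let $H_{L,n}$ be the empirical entropy of the first $n$ overlapping $L$-blocks of the stimulus. Define its entropy rate, as in [24], by $\limsup_L\limsup_nH_{L,n}/L$. For a stationary ergodic stimulus this is almost surely the usual entropy rate.

**Corollary 1.** *Fix $m\ge1$ and $h>0$, and let $\Delta_h=\min\{h/m,\log2\}$.*

1. *For every regular system whose stimulus has entropy rate at most $h$,*
$$\limsup_{L\to\infty}\limsup_{n\to\infty}E\Big|\frac{\hat I_m}L+\frac{\Delta_h}2-\frac IL\Big|\le\frac{\Delta_h}2.$$
2. *For every $\epsilon>0$ there are two jointly stationary and ergodic regular systems, with stimulus entropy rates at most $h$, whose $m$-trial rasters have the same distribution and whose mutual information rates differ by at least $\Delta_h-\epsilon$.*

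So the minimax error for the information rate is exactly $\Delta_h/2$, and assuming stationarity does not reduce it.

### 3.2 Pooling times gives finite-sample guarantees

The estimate $\hat I_m$ needs a very long recording, because there are $k^m$ possible columns. This can be avoided. Let $\hat I(z)$ be the direct estimate after pooling all times that share a label, that is, the plug-in mutual information of the $N$ pairs $(z_t,R_t^j)$. Put

$$\rho(u)=u\{2+\log(1+1/u)\},\qquad\rho_J=\rho(Jk/N).$$

The function $\rho$ is increasing and tends to zero at zero. The *pooled estimate* is

$$\tilde I=\max_z\Big\{\hat I(z)-\frac{H(z)}m-\rho_{|z|}\Big\}.$$

The objective is a deterministic information bottleneck [16] whose trade-off parameter is the number of trials, with a size penalty in the spirit of [14]. Its analysis follows the minimum description length argument of [3].

**Theorem 2.** *Under the repeated trial assumption alone, for every labeling $z$,*

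$$I(z)-\frac{H(z)}m-2\rho_{|z|}-\kappa\ \le\ E\tilde I\ \le\ I+\kappa .$$

*If the words are independent, then $\kappa=0$, and with probability at least $1-\alpha$,*

$$|\tilde I-E\tilde I|\le x_\alpha:=(1+\log N)\sqrt{2\log(2/\alpha)/N}.$$

Taking $z=s$ gives, for independent words and $K$ states, the confidence interval

$$\tilde I-x_\alpha\ \le\ I\ \le\ \tilde I+\frac{H_S}m+2\rho_K+x_\alpha .$$

Its length approaches $H_S/m$ as soon as $N\gg Kk$. The left endpoint requires no knowledge of the stimulus. It remains valid if the maximization is only approximate, since that can only lower the estimate.

Theorem 2 also covers stimuli that never repeat exactly. Suppose $P_t=Q(\xi_t)$ for unknown features $\xi_t\in[0,1]^d$, with $D(Q(\xi)\|Q(\xi'))\le C\|\xi-\xi'\|_\infty^2$. Label each time by its cell in a grid with $\lceil\sqrt m\rceil$ cells per side. Then $I-I(z)+H(z)/m\le(C+d\log\lceil\sqrt m\rceil)/m$. The estimator achieves this without knowing the features or their number.

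### 3.3 What does it cost to ignore the stimulus?

An experimenter who observes the states can do with fewer than $Kk$ words, by a logarithmic factor [7, 22]. In that regime the distributions $P_t$ cannot be learned even with the states in hand, so it is far from clear that the saving survives when the states are hidden. The next theorem shows that it does.

Consider a sequence of problems $(m,n,K,k)$. In each, take the class of all experiments with independent words and states in $\{1,\dots,K\}$. Call an estimator *consistent* if its largest expected absolute error over the class tends to zero.

**Theorem 3.** *Let $\ell=\log(Kk)\to\infty$. Suppose that $\min\{K,k\}\ge\ell^2$, $n\ge K\ell^2$, and $m/\ell^3\to\infty$. Then the following are equivalent:*

1. *there is a consistent estimator that uses only the raster;*
2. *there is a consistent estimator that uses the raster and the states $s_1,\dots,s_n$;*
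3. $mn\log(Kk)/(Kk)\to\infty$.

The estimator is described in Section A.1. It divides the times into groups of equal size so as to maximize a weighted count of coincidences, and it uses these groups as a substitute for the stimulus. The key step is a convexity argument on a transportation polytope. It shows that any nearly optimal grouping retains nearly all of the information, with no separation assumption on the states.

### 3.4 The divergence plot needs more trials than its average

Vu, Yu and Kass recommend plotting $D_t$ against time. Like the direct estimate, $\hat I_m$ is a time-average:

$$\hat I_m=\frac1n\sum_{t=1}^n\hat D_t,\qquad\hat D_t:=\frac1m\log\frac{\hat\Pi(\mathbf R_t)}{\prod_j\hat P(R_t^j)}.$$

**Theorem 4.** *In the setting of Theorem 1,*

$$\limsup_{n\to\infty}\sup_{\mathcal C_n}\frac1n\sum_tE|\hat D_t-D_t|\le\frac{2(B+1)}{\sqrt m}.$$

*If $3\le B\le\log k$, then for any estimators $\hat d_t$,*

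$$\liminf_{n\to\infty}\sup_{\mathcal C_n}\frac1n\sum_tE|\hat d_t-D_t|\ge\frac B{24\sqrt m}.$$

For a fixed accuracy, then, the average takes on the order of $B$ trials and the plot takes on the order of $B^2$. Neither number grows with the response alphabet.

## 4 Discussion

The direct method rests on the idea that repetition can stand in for knowledge of the stimulus. Our results say how far that idea goes. Each column must reveal, implicitly, which state produced it. This costs at most the stimulus entropy, and the cost is shared among the $m$ trials. For long words, no analysis of the raster can avoid paying it. Once there are polylogarithmically many trials, observing the stimulus does not even lower the total amount of data needed for consistency.

The results have limits. They reduce the number of trials, but the recording must still be long, and Theorem 3 shows that this is unavoidable. The lower bound in Theorem 1 is a worst case, and it is informative only for large alphabets. Small alphabets [5], or a model of the noise, can give faster rates. The maximizations behind Theorems 2 and 3 are combinatorial, and we do not give efficient algorithms for them. Finally, we do not know whether the condition $m\gg\ell^3$ in Theorem 3 can be weakened.

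## A Appendix

### A.1 The estimator in Theorem 3

We use two known facts about estimating the entropy of a distribution on $V$ symbols from $\nu$ independent observations.

**(F1)** [22, Theorem 1]. If $\nu$ exceeds a constant multiple of $V/\log V$, there is an estimator whose root mean squared error is $O\big(V/(\nu\log V)+(\log V)/\sqrt\nu\big)$, uniformly over distributions.

**(F2)** [17, Corollary 10]; see also [22, eq. (4)]. There is a $c>0$ such that, for each small fixed $\epsilon$ and all large $V$, achieving error at most $\epsilon$ with probability $0.9$ for every distribution requires $\nu\ge cV/(\epsilon\log V)$.

If $N\ge Kk\ell$, the estimator is $\tilde I$. Otherwise set

$$\omega=\frac{N\ell}{Kk},\qquad J=K\lceil\sqrt\omega\rceil,\qquad N'=\lfloor N/4\rfloor .$$

For large $\ell$ we have $J\le n$ and $\log N\le2\ell$. The estimator has three steps.

1. Draw $2N'$ independent uniform times. Pair each with the word from the next unused trial at that time, and return $0$ if the trials at some time run out. Split the pairs into two samples of size $N'$.

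2. Fix $J$ group sizes, each equal to $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$, that sum to $n$. Let $\mathcal Z$ be the set of labelings with these group sizes. Let $N_{c,r}(z)$ count the pairs in the first sample with label $c$ and word $r$. Define $\psi$ by $\psi(0)=0$ and
$$\psi(i+1)-\psi(i)=\ell\,1_{\{i\ge1\}}+\sum_{a=1}^i\frac1a .$$
Choose $\hat z\in\mathcal Z$ to maximize $F(z)=\sum_{c,r}\psi(N_{c,r}(z))$.

3. From the second sample, use (F1) to estimate $H(R)$ and $H(\hat z_T,R)$. Since $H(\hat z)$ is known, this gives an estimate of $I(\hat z)$. Truncate it to $[0,\log k]$.

### A.2 Proofs

We use McDiarmid's inequality [9] in the following form. If $F$ is a function of $\nu$ independent variables, and changing one of them changes $F$ by at most $c$, then $\log Ee^{\lambda(F-EF)}\le\lambda^2\nu c^2/8$ for all $\lambda$.

The lower bound in Theorem 1 rests on the next lemma. It combines the polynomial construction of $m$-wise independent variables [8] with the duality between polynomial approximation and moment matching [22]. The bound for polynomials on a grid is as in [4].

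**Lemma 1.** *Let $q$ be a power of two, and suppose that $M:=16m^4\lceil\log q\rceil\le q$. There are probability measures $\mu$ and $\nu$ on the set of distributions on $q$ words, each with at most $Mq^m$ atoms and with mean equal to the uniform distribution $U$, such that*

$$\int Q^{\otimes m}\,d\mu=\int Q^{\otimes m}\,d\nu,\qquad\int H(Q)\,d\nu-\int H(Q)\,d\mu\ge\log q-1-\log M .$$

*Proof.* Identify the words with the elements $y_1,\dots,y_q$ of the field of order $q$. Let $f$ be a uniformly random polynomial of degree less than $m$ over this field. Its values at any $m$ or fewer distinct points are independent and uniform.

For an integer $1\le a\le q$, let $\lambda_{1/a}$ be the law of the random distribution

$$Q=\frac1a\sum_{i=1}^a\delta_{f(y_i)}.$$

Let $\lambda_0$ be the point mass at $U$. Each $\lambda_u$ has mean $U$ and at most $q^m$ atoms. Under $\lambda_{1/a}$ we have $H(Q)\le\log a$.

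To draw $m$ words from $Q$, draw $m$ independent uniform indices from $\{1,\dots,a\}$ and evaluate $f$ at the corresponding points. Equal indices define a partition $\pi$ of the $m$ draws. With $u=1/a$, a given partition with $b$ blocks has probability

$$\frac{a(a-1)\cdots(a-b+1)}{a^m}=u^{m-b}\prod_{i=1}^{b-1}(1-iu).$$

Given $\pi$, and averaging over $f$, the words are constant on blocks and are independent and uniform across blocks. This conditional law does not depend on $a$. Hence

$$\int Q^{\otimes m}\,d\lambda_u=\Phi(u),$$

where $\Phi$ is a vector of polynomials of degree less than $m$. The identity also holds at $u=0$, where only the partition into singletons has nonzero weight.

Let $A=4m^2$ and $G=\{0\}\cup\{1/a:A\le a\le M\}$. Since $M\ge A^2$, consecutive points of $G$ are at most $A^{-2}$ apart. Let $p$ be a real polynomial of degree less than $m$, and let $\|\cdot\|$ be the supremum norm on $[0,1/A]$. The Markov brothers' inequality gives

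$$\|p'\|\le2m^2A\|p\|=\tfrac12A^2\|p\|.$$

Thus $\|p\|\le\max_G|p|+\frac12\|p\|$, and so $\|p\|\le2\max_G|p|$. It follows that

$$|p(1/M)-p(0)|\le\frac{A^2}M\max_G|p|\le\frac{\max_G|p|}{\log q}.$$

By the Hahn–Banach theorem there are numbers $c_u$, $u\in G$, with $\sum|c_u|\le1/\log q$, such that for every such $p$,

$$p(1/M)-p(0)=\sum_{u\in G}c_u\,p(u).$$

Taking $p=1$ shows that the positive and negative parts $c_u^+$ and $c_u^-$ have the same sum, $\gamma\le1/(2\log q)$. Define

$$\mu=\frac{\lambda_{1/M}+\sum_uc_u^-\lambda_u}{1+\gamma},\qquad\nu=\frac{\lambda_0+\sum_uc_u^+\lambda_u}{1+\gamma}.$$

Applying the identity for $p$ to each coordinate of $\Phi$ shows that $\int Q^{\otimes m}d\mu=\int Q^{\otimes m}d\nu$. The bound on the number of atoms holds because $|G|\le M$. Finally,

$$\int H\,d\mu\le\log M+\gamma\log q\le\log M+\tfrac12,\qquad\int H\,d\nu\ge(1-\gamma)\log q\ge\log q-\tfrac12 .\qquad\square$$

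**Proof of Theorem 1.** We begin with the upper bound. Because the trials are i.i.d., the joint law of $(\mathbf R_t,\mathbf R_u)$ is within total variation $m\,\mathrm{TV}(\mathrm{law}(R^1_t,R^1_u),P_t\otimes P_u)$ of the product of its marginals. Each coordinate of $\hat\Pi$ therefore has variance at most $1/n+m\beta$, and

$$E\|\hat\Pi-\Pi\|_1\le k^m\sqrt{1/n+m\beta}.\tag{1}$$

The same bound holds for $E\|\hat P-\bar P\|_1$, since $\hat P$ is the average of the marginals of $\hat\Pi$. Entropy is uniformly continuous on a finite simplex, so $E|\hat I_m-I_m|\to0$ uniformly over $\mathcal C_n$. Proposition 1 gives $|I_m+\Delta/2-I|\le\Delta/2$, which proves the upper bound.

For the lower bound we may assume $\delta<1$. Put $\eta=\delta/2$, so that $k^\eta=(3m\log k)^5$. Let $q$ be the power of two with $k/2<q\le k$. Then $M\le32m^4\log k$, and hence

$$2eM\,m\log k<k^\eta.\tag{2}$$

In particular $M\le q$, so Lemma 1 applies. Its entropy gap is at least $\log k-\log(2eM)\ge(1-\eta)\log k$. Define

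$$v=\min\Big\{1,\frac B{(1+\eta)m\log k}\Big\},\qquad\mu'=v\mu+(1-v)\lambda_0,\qquad\nu'=v\nu+(1-v)\lambda_0 .$$

Since $B\ge1$, we have $1/v\le2m\log k$. The binary entropy of $v$ is at most $v\log(e/v)$. So by (2), the entropy of each of the discrete measures $\mu'$ and $\nu'$ is at most

$$v\{\log(eM/v)+m\log k\}<v(\eta+m)\log k\le B .$$

Both measures have mean $U$. Their informations $I_{\mu'}=\log q-\int H\,d\mu'$ and $I_{\nu'}=\log q-\int H\,d\nu'$ therefore satisfy

$$I_{\mu'}-I_{\nu'}\ge v(1-\eta)\log k\ge\frac{1-\eta}{1+\eta}\,\Delta\ge(1-\delta)\Delta.\tag{3}$$

Now draw $P_1,\dots,P_n$ independently from $\mu'$, set $s_t=P_t$, and generate independent words. Alternatively, do the same with $\nu'$. By Lemma 1 the raster has the same unconditional distribution in the two cases.

By the law of large numbers, the experiment belongs to $\mathcal C_n$ with probability tending to one, and $I$ converges to $I_{\mu'}$ or $I_{\nu'}$ respectively. We may assume that $\hat\theta$ takes values in $[0,\log k]$. Then

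$$2\sup_{\mathcal C_n}E|\hat\theta-I|\ge E|\hat\theta-I_{\mu'}|+E|\hat\theta-I_{\nu'}|-o(1)\ge I_{\mu'}-I_{\nu'}-o(1),$$

where the $o(1)$ does not depend on $\hat\theta$. Together with (3), this proves the theorem. $\square$

To verify the remark about columnwise estimators, let $b(Q)$ be the bias of $g$ for $H(Q)$ from $m$ observations. The expectation of $g$ has the same average under $\mu$ and $\nu$, so $\int b\,d\mu-\int b\,d\nu\ge(1-\eta)\log k$. Hence some atom $Q$ has $|b(Q)|\ge\frac12(1-\eta)\log k$. Take $P_t=Q$ for all $t$, with independent words.

**Proof of Corollary 1.** For the first statement, take $s_t=(x_{t-d},\dots,x_{t+L-1})$. Then $\limsup_L\limsup_nH_S/L\le h$. The claim follows from (1) and Proposition 1.

For the second, apply the construction above with $k=2^{L_0}$ and $B=hL_0$, where $L_0$ is so large that $B\ge1$ and $\delta<\min\{1,\epsilon/\Delta_h\}$. Cut time into blocks of $L_0$ bins, with a uniformly random offset. Draw the states of the blocks independently from $\mu'$, or from $\nu'$. The stimulus shows the state in the first bin of each block and a blank symbol elsewhere. In each trial, each block is filled independently with a word drawn from its state.

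Both systems are regular, stationary and ergodic, and their rasters have the same distribution. The offset has finite entropy and does not affect rates. The stimulus entropy rates are therefore below $B/L_0=h$, and the information rates are $I_{\mu'}/L_0$ and $I_{\nu'}/L_0$. By (3) these differ by at least $(1-\delta)\Delta_h$. $\square$

**Proof of Theorem 2.** Let $\mathbb P$ be the law of the raster. Let $\mathbb P_0$ be the law with the same marginals $P_t$ and independent words. Then $D(\mathbb P\|\mathbb P_0)=N\kappa$, and the variational formula for divergence gives, for any statistic $X$,

$$EX\le N\kappa+\log E_0e^X.\tag{4}$$

The number of $J\times k$ tables of nonnegative integers with sum $N$ is at most

$$\binom{N+Jk}{Jk}\le\exp(N\rho_J-Jk).\tag{5}$$

*Upper bound.* For such a table $\tau$ with no empty row, let $\bar\tau(c)$ be the sum of row $c$ divided by $N$, and let $\tau_c$ be row $c$ normalized to sum to one. Then

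$$W_\tau(z,\text{raster})=\prod_t\Big[\bar\tau(z_t)\prod_j\tau_{z_t}(R_t^j)\Big]$$

is a probability distribution on pairs of a labeling and a raster. If $\tau$ is the table of counts of the pairs $(z_t,R_t^j)$, then

$$\log W_\tau=-nH(z)-N(\hat H-\hat I(z)).$$

Let $\Lambda=\sum_{t,j}\log\{P_t(R_t^j)/\bar P(R_t^j)\}$, so that $E\Lambda=NI$. Since $N\hat H\le-\sum_{t,j}\log\bar P(R_t^j)$, we obtain

$$e^{N\tilde I-\Lambda}\le\sum_{J\ge1}e^{-N\rho_J}\sum_\tau\sum_z\frac{W_\tau(z,\text{raster})}{\mathbb P_0(\text{raster})}.$$

By (5), the $\mathbb P_0$-expectation of the right side is at most $\sum_Je^{-Jk}\le1$. Now (4) gives $E\tilde I\le I+\kappa$.

*Lower bound.* Fix $z$, and let $Q_c$ be the average of $P_t$ over the times labeled $c$. The empirical conditional distributions maximize the likelihood, so

$$N(\hat H-\hat I(z))\le-\sum_{t,j}\log Q_{z_t}(R_t^j).$$

The right side has expectation $NH(R\mid z_T)$. Also $E\hat H=H(\bar P)-ED(\hat P\|\bar P)$. Therefore

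$$E\hat I(z)\ge I(z)-ED(\hat P\|\bar P).$$

Let $\sigma$ range over the possible values of $\hat P$. Then

$$E_0e^{ND(\hat P\|\bar P)}\le\sum_\sigma\prod_t\Big(\sum_{r:\bar P(r)>0}P_t(r)\frac{\sigma(r)}{\bar P(r)}\Big)^m\le e^{N\rho_1}.$$

For the last step, the quantities in parentheses have average at most one over $t$, so their product is at most one; the number of $\sigma$ is bounded by (5). By (4), $ED(\hat P\|\bar P)\le\kappa+\rho_1\le\kappa+\rho_{|z|}$. This gives the lower bound.

*Concentration.* Changing one of $N$ observations changes an empirical entropy by at most $(1+\log N)/N$. Changing one word therefore changes every $\hat I(z)$, and hence $\tilde I$, by at most twice this amount. McDiarmid's inequality completes the proof. $\square$

**Proof of Theorem 3.** Clearly the first statement implies the second.

*The third statement implies the first.* When $N\ge Kk\ell$, Theorem 2 gives

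$$E|\tilde I-I|\le\ell/m+2\rho(1/\ell)+O(\log N/\sqrt N)\to0 .$$

So assume $N<Kk\ell$, and use the notation of Section A.1, where now $\omega\to\infty$.

Each time is drawn a binomial number of times with mean at most $m/2$. By the Chernoff bound, the trials run out with probability at most $ne^{-m/6}=o(1/\ell)$. We may therefore treat the two samples as independent samples of $N'$ i.i.d. copies of $(T,R)$.

Let $p^z$ be the joint distribution of $(z_T,R)$. Then $EF(z)=\Psi(p^z)$, where

$$\Psi(p)=\sum_{c,r}\phi(p(c,r)),\qquad\phi(x)=E\psi(\mathrm{Bin}(N',x)).$$

Write $\Psi^*=\max_{z\in\mathcal Z}\Psi(p^z)$. We show in three steps that $\Psi^*-\Psi(p^z)$ controls the information lost by $z$.

*Step 1: $\Psi$ is convex relative to a smoothed entropy.* The second difference of $\psi$ at $i$ is $\ell1_{\{i=0\}}+1/(i+1)$. Let $X\sim\mathrm{Bin}(N'-2,x)$. By the union bound and Jensen's inequality,

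$$\frac{\phi''(x)}{N'(N'-1)}=\ell P(X=0)+E\frac1{X+1}\ge\ell(1-N'x)_++\frac1{1+N'x}\ge\frac1{3(N'x+1/\ell)}.$$

For the last inequality, use the first term if $N'x\le\frac12$ and the second term otherwise. Put $a=1/(\ell N')$ and

$$H_a(p)=-\sum_{c,r}(p(c,r)+a)\log(p(c,r)+a).$$

We have shown that $\Psi+\frac{N'-1}3H_a$ is convex.

*Step 2: the smoothing is harmless.* Let $g(x)=(1+x)\log(1+x)-x\log x$. This function is concave, and $0\le g(x)\le1+\log(1+x)$. With $\eta=Jka$, Jensen's inequality gives, for every distribution $p$ on the $Jk$ cells,

$$H(p)-H_a(p)-\eta\log a=\sum_{c,r}a\,g(p(c,r)/a)\in[0,\rho(\eta)].\tag{6}$$

*Step 3: every labeling is a mixture of nearly pure labelings.* The distribution $p^z$ is a linear function of the table with entries $\#\{t:s_t=s,\ z_t=c\}$. For $z\in\mathcal Z$ these tables have fixed row and column sums, so they lie in one transportation polytope. Each vertex of that polytope is an integer table with at most $J+K-1$ nonzero entries, and so it is the table of some labeling $v\in\mathcal Z$. Thus $p^z=\sum_v\alpha_vp^v$ is a convex combination over such vertex labelings.

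Suppose group $c$ of a vertex labeling $v$ contains $d_c$ states. Then $\sum_c(d_c-1)\le K-1$. Each group holds a fraction at most $2/J$ of the times, so

$$H(R\mid v_T)-H(R\mid S)\le H(S\mid v_T)\le\frac2J\sum_c\log d_c\le\frac{2K}J .$$

By Step 1,

$$H_a(p^z)-\sum_v\alpha_vH_a(p^v)\le\frac3{N'-1}\{\Psi^*-\Psi(p^z)\}.$$

All labelings in $\mathcal Z$ have the same $H(z)$. Combining the last two displays with (6) gives, for every $z\in\mathcal Z$,

$$0\le I-I(z)\le\frac{2K}J+\rho(\eta)+\frac3{N'-1}\{\Psi^*-\Psi(p^z)\}.\tag{7}$$

We now apply (7) to $\hat z$. The increments of $\psi$ on $\{0,\dots,N'\}$ lie in $[0,4\ell]$, so changing one pair changes $F(z)$ by at most $4\ell$. Also $\Psi^*\le E\max_zF(z)=EF(\hat z)$ and $|\mathcal Z|\le J^n$. McDiarmid's inequality and the usual bound for a maximum of sub-Gaussian variables give

$$E\{\Psi^*-\Psi(p^{\hat z})\}\le E\max_{z\in\mathcal Z}\{F(z)-EF(z)\}\le\ell\sqrt{8N'n\log J}.$$

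Since $K/J\le\omega^{-1/2}$, $\eta=O(\omega^{-1/2})$ and $\log J\le2\ell$, we conclude that

$$E\{I-I(\hat z)\}\le2\omega^{-1/2}+\rho(\eta)+O\big(\sqrt{\ell^3/m}\big)\to0 .$$

Given $\hat z$, the second sample provides $N'$ i.i.d. observations from $p^{\hat z}$, which has $Jk$ cells. We have $Jk/(N'\log(Jk))\le\eta\to0$ and $\log(Jk)/\sqrt{N'}\to0$. By (F1), both entropies in the last step of the estimator are estimated with vanishing error. All of these bounds are uniform over the class.

*The second statement implies the third.* Suppose there is a consistent estimator that uses the states, and that $N=O(Kk/\ell)$ along a subsequence. Let $p$ be an arbitrary distribution on $\{1,\dots,K-1\}\times\{1,\dots,k\}$. Draw $\max\{N,\lceil Kk/\ell\rceil\}$ independent pairs from $p$.

Among the first $N$ pairs, let $N_s$ have first coordinate $s$. Arrange their second coordinates into $\lfloor N_s/m\rfloor$ columns with state $s$. This produces between $n-K$ and $n$ columns. Complete the raster with columns of a fixed word, in state $K$. Given the first coordinates, the result is an experiment in our class.

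The joint distribution of $(S,R)$ in this experiment is within expected total variation

$$K/n+\sqrt{K/N}=o(1/\ell)$$

of $p$. Two distributions on at most $Kk$ points at total variation $\epsilon$ have entropies that differ by at most $\epsilon\ell+\epsilon\log(e/\epsilon)$. Our estimator is therefore consistent for the mutual information of $p$, uniformly in $p$.

Because $Kk/\ell\ge\ell\max\{K,k\}$, the two marginal entropies of $p$ can be estimated consistently by (F1). Hence $H(p)$ can be estimated with uniformly vanishing error from $O(Kk/\ell)$ observations. This contradicts (F2). $\square$

**Proof of Theorem 4.** Let $D_t^*$ be $\hat D_t$ with $\Pi$ and $\bar P$ in place of $\hat\Pi$ and $\hat P$. Using $\log x\le x-1$,

$$\frac1n\sum_t\Big|\log\frac{\hat\Pi(\mathbf R_t)}{\Pi(\mathbf R_t)}\Big|\le D(\hat\Pi\|\Pi)+\|\hat\Pi-\Pi\|_1 .$$

Since $ED(\hat\Pi\|\Pi)=H(\Pi)-EH(\hat\Pi)$, the expectation of the right side tends to zero uniformly by (1). The same argument applies to $\hat P$. So it is enough to consider $D_t^*$. Write

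$$D_t^*-D_t=\frac1m\sum_j\Big\{\log\frac{P_t(R_t^j)}{\bar P(R_t^j)}-D_t\Big\}-\frac1m\log\frac{P_t^{\otimes m}(\mathbf R_t)}{\Pi(\mathbf R_t)}.$$

Both likelihood ratios are at most $1/w_t$. Since $x\log^2x\le1$ on $[0,1]$, each log likelihood ratio has second moment at most $\log^2(1/w_t)+1$. The terms in braces are independent and have mean zero. Therefore

$$E|D_t^*-D_t|\le\{\log(1/w_t)+1\}(m^{-1/2}+m^{-1}).$$

Averaging over $t$ proves the upper bound.

For the lower bound, let $q=\lfloor e^B/3\rfloor\ge e^{B/2}$ and $\theta=1/(6\sqrt m)$. Draw the $P_t$ independently and uniformly from the $2q$ distributions

$$(1-a)\delta_0+a\delta_i,\qquad a=\tfrac12\pm\theta,\quad i=1,\dots,q,$$

and generate independent words. We have $q+1\le k$ and $\log(2q)<B$, so the experiment belongs to $\mathcal C_n$.

As $n\to\infty$, $D_t$ converges to $a\log q+\log2-H(\mathrm{Bernoulli}(a))$ almost surely, uniformly in $t$. The two possible limits differ by $2\theta\log q$. Only column $t$ carries information about the value of $a$ at time $t$. By Pinsker's inequality, applied with $a=\frac12$ as an intermediate point, its two conditional distributions are within total variation $2\theta\sqrt{2m}<\frac12$. The average error of any estimator of $D_t$ is therefore at least

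$$\tfrac12\theta\log q-o(1)\ge\frac B{24\sqrt m}-o(1).\qquad\square$$

## References

[1] G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, and U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.

[2] T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.

[3] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

[4] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44, 1964.

[5] D. G. Hernández. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578, 2026.

[6] D. G. Hernández and I. Samengo. Estimating the mutual information between two discrete, asymmetric variables with limited samples. arXiv:1905.02034, 2019.

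[7] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61:2835–2885, 2015.

[8] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2:161–162, 1974.

[9] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[10] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

[11] I. Nemenman, W. Bialek, and R. de Ruyter van Steveninck. Entropy and information in neural spike trains: Progress on the sampling problem. *Physical Review E*, 69:056111, 2004.

[12] L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15:1191–1253, 2003.

[13] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

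[14] S. Still and W. Bialek. How many clusters? An information-theoretic perspective. *Neural Computation*, 16:2483–2506, 2004.

[15] S. P. Strong, R. Koberle, R. de Ruyter van Steveninck, and W. Bialek. Entropy and information in neural spike trains. *Physical Review Letters*, 80:197–200, 1998.

[16] D. J. Strouse and D. J. Schwab. The deterministic information bottleneck. In *Proceedings of UAI*, 2016.

[17] G. Valiant and P. Valiant. A CLT and tight lower bounds for estimating entropy. *Electronic Colloquium on Computational Complexity*, TR10-179, 2010.

[18] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47:2704–2733, 2019.

[19] V. Q. Vu, B. Yu, and R. E. Kass. Coverage adjusted entropy estimation. *Statistics in Medicine*, 26:4039–4060, 2007.

[20] V. Q. Vu, B. Yu, and R. E. Kass. Information in the nonstationary case. *Neural Computation*, 21:688–703, 2009. arXiv:0806.3978.

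[21] S. Watanabe. Information theoretical analysis of multivariate correlation. *IBM Journal of Research and Development*, 4:66–82, 1960.

[22] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

[23] Y. Abbasi Yadkori, I. Kuzborskij, A. György, and C. Szepesvári. To believe or not to believe your LLM. arXiv:2406.02543, 2024.

[24] J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Transactions on Information Theory*, 24:530–536, 1978.
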